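# The Reaction Sets of Polynomial-Size Linear Followers under Price and Resource Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-level linear program, the leader acts on the follower through prices, which enter its objective, and resources, which enter its right-hand side. We determine which set-valued rules are linear images of the follower's set of optimal solutions. The follower is assumed bounded, with rational data of polynomial bit size, and the resources are confined to the unit box.

Three conditions are necessary and sufficient. The rule is piecewise constant and upper semicontinuous in the prices. It is continuous and piecewise affine, under Minkowski addition, in the resources. Boolean circuits of polynomial size produce an extended formulation of its value at rational points. In the first two conditions, the pieces for each instrument have polynomial bit size and do not depend on the other instrument.

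The representation is exact at every real input, ties included. In particular, any polynomial-time algorithm that only adds, subtracts and compares real prices and returns an integer vector can be replaced, wherever its comparisons are not tied, by one polynomial-size linear program in which the prices enter only the objective.

## 1 Introduction

A planning agency seldom dictates outcomes. It announces charges and quotas, and an independent unit then does what is best for itself. Two situations are typical:

1. **Input Charges:** An agency taxes the materials used by a plant. The plant revises its production plan, and with it an unpriced discharge into a river.
2. **Water Allotments:** A basin authority sets both tariffs and allotments for an irrigation district. The district chooses its crops, which determine the return flows downstream.

These situations share three features:

1. The leader acts on the follower's objective, on its feasible set, or on both.
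2. The leader cares about certain linear outputs of the follower's plan, which need not be the quantities being priced.
3. A follower who is indifferent among several plans may not leave the leader indifferent.

Bialas and Karwan [5] formulated such problems as nested programs and singled out two linear cases, *resource control* and *price control*. They studied the set of rational reactions of the follower, over which the leader must optimize. Under resource control they showed that this set is a possibly nonconvex union of faces. They did not analyze the price case.

Behind their analysis lies a question about the scope of the model: **which behavior can a linear follower of reasonable size exhibit?** Under price control one might expect a narrow answer. Priced quantities respond monotonically to prices. Moreover, a follower who chooses a maximum weight perfect matching has no small linear formulation in the usual sense [15].

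This paper will answer the question for prices, for resources, and for both together. We assume that the follower is bounded and rational, that size is counted in bits, that resources lie in a box, and that the leader does not alter the constraint matrix. Parametric linear programming imposes two geometric conditions on the reactions, and the polynomial solvability of linear programs imposes a computational one. The main result, Theorem 5.2, shows that there are no others. It prescribes the entire set of outputs at every real decision of the leader, including the prices at which the response jumps.

## 2 Previous work

The dependence of optimal solutions on costs and right-hand sides is classical (see Gal and Nedoma [9], Walkup and Wets [19]). Our necessary conditions, Theorem 5.1, restate that theory with attention to bit sizes.

Converse results are known when size is unrestricted. Hempel, Goulart and Lygeros [11] recover every continuous piecewise affine function from the solution of a parametric linear program. Basu, Ryan and Sankaranarayanan [4] show that continuous bilevel constraints represent the finite unions of polyhedra. These constructions start from explicit lists of pieces, whereas an efficiently computable rule may have exponentially many.

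A second line of work concerns small formulations. Yannakakis [20] began the study of lower bounds for them. Rothvoss [15] proved that every polytope projecting onto the perfect matching polytope of the complete graph on an even number $k$ of nodes has $2^{\Omega(k)}$ facets. On the other hand, linear inequalities can simulate Boolean circuits (Valiant [17]). Avis, *et al.* [2] used this to give small linear programs for all problems in P. There the *binary digits* of an instance are placed in the objective. Our follower receives the real prices themselves, and no fixed number of digits decides on which side of a threshold a real price lies.

The closest work concerns differences of two linear programs, introduced by Hertrich and Loho [12] as virtual extended formulations (see also [6]), and exact neural networks for optimization problems (Hertrich and Sering [13]). The recent preprint [18] derives polynomial-size $(\max,+,-)$ circuits for optimal values from efficient optimization algorithms. It thereby obtains small virtual formulations of the matching polytopes. For a generic cost vector, an optimal matching is then the difference of two linear programming solutions. We therefore claim neither that fact nor the principle that such circuits can imitate a Boolean algorithm on real data. Those results represent a continuous, single-valued function. The present paper characterizes set-valued and discontinuous reactions, which need not arise from any optimization over the outputs.

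Our proof borrows the following devices:

- the decomposition of a real vector by simultaneous approximation, due to Frank and Tardos [8];
- shifted copies of an unreliable comparator, as in Daskalakis, Goldberg and Papadimitriou [7];
- deformed cubes (see Amenta and Ziegler [1]);
- digit extraction and weighted priorities in a follower's program, as in Sugishita and Carvalho [16];
- the linearization of products (Glover [10]) and the scaling of polytopes (Balas [3]).

## 3 General definition

Level two chooses prices $p\in\mathbb R^m$ and resources $x\in\mathbb R^n$. Level one then solves

$$
(F)\quad\begin{cases}\max & (c+Cp)\cdot z\\ \text{st:} & Az\le b+Bx\end{cases}
$$

and produces the output $y=Ez\in\mathbb R^d$. The data are rational, and we assume that $Az\le0$ implies $z=0$, so every feasible set is bounded. We call $F$ a **linear follower**. Its **size** is the number of bits in its data.

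Let $X_F$ be the set of $x$ for which $(F)$ is feasible. The **reaction map** of $F$ is

$$\Psi_F(p,x)=\{Ez: z\text{ is optimal in }(F)\},\qquad p\in\mathbb R^m,\ x\in X_F .$$

When $E$ is the identity, the graph of $\Psi_F$ is the level-two feasible region $S^2$ of [5]. Price control is the case $n=0$, and resource control is the case $m=0$.

Fix an integer $L\ge0$. A **test of order $L$** is an affine function whose coefficients, including the constant term, are integers of absolute value at most $2^L$. Two points lie in the same **cell** if every test has the same sign ($-$, $0$ or $+$) at both.

Write $v\preceq x$ if every test either vanishes at $v$ or has the same sign at $v$ as at $x$. The set $\{v:v\preceq x\}$ is convex and is the closure of the cell of $x$. A **domain of order $L$** is a nonempty set that contains $v$ whenever it contains some $x$ with $v\preceq x$. Examples are the whole space, the box $[-1,1]^n$, and any nonempty polyhedron defined by tests.

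A **rule** $\Psi$ assigns a nonempty polytope $\Psi(p,x)\subseteq\mathbb R^d$ to each point of a set $P\times X$. It is **regular of order $L$** if $P$ and $X$ are domains of order $L$ and the following hold for all $(p,x)\in P\times X$:

**(R1)** If $p'\preceq p$, then $\Psi(p,x)\subseteq\Psi(p',x)$.

**(R2)** If $x_1,\dots,x_t\preceq x$, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$, then

$$\Psi\Big(p,\sum_j\lambda_jx_j\Big)=\sum_j\lambda_j\Psi(p,x_j).$$

Condition (R1) says that the rule is constant on each cell of prices and can only grow on the boundary of the cell. The sum in (R2) is a Minkowski sum.

A rational point has **precision $\kappa$** if its numerators and denominators have at most $\kappa$ bits. We write $[v]$ for the fixed-length binary code of such a point $v$. A **description** of a polytope is a system of integer linear inequalities in variables $(y,\eta)$ whose solution set is bounded and projects onto the polytope. A Boolean circuit **describes $\Psi$ at precision $\kappa$** if it maps $([p],[x])$ to a description of $\Psi(p,x)$ for every $(p,x)\in P\times X$ of that precision. Descriptions are padded to a fixed format, and the size of a circuit includes its inputs and outputs.

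When we speak of a **family**, it is indexed by an integer $k$, its dimensions are polynomially bounded, and "polynomial" refers to $k$. An object depending on a rational point is **efficiently computable** if Boolean circuits of size polynomial in $k$ and $\kappa$ compute it at precision $\kappa$.

## 4 Two examples

### 4.1 A price response that is not monotone

Consider the follower

$$
\begin{cases}\max & (2p-1)z_1+(2p-\tfrac12)z_2\\ \text{st:} & 0\le z_2\le1\\ & 0\le z_1\le5-2z_2\end{cases}
$$

with output $y=z_2$. For $p<\frac12$ it takes $z_1=0$, and $z_2$ earns $2p-\frac12$ per unit. For $p>\frac12$ it takes $z_1=5-2z_2$, and $z_2$ earns $\frac32-2p$ per unit.

Hence $y=1$ for $\frac14<p<\frac34$, and $y=0$ outside $[\frac14,\frac34]$. At the two endpoints every $y\in[0,1]$ is optimal. Thus one coordinate of a deformed square reports the sign of the nonlinear function $\min\{2p,2-2p\}-\frac12$. Lemma 6.2 will extend this device.

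### 4.2 A rule that compares a price with a resource

Let $p,x\in[-1,1]$, and require $y=1$ when $p>x$ and $y=0$ when $p<x$. Whatever the order $L$, an irrational $x$ has prices on both sides of it in a single cell, so (R1) fails. By Theorem 5.1 below, no linear follower of any size obeys this rule, although it is trivial to compute.

## 5 Properties of the reaction map

The proof of Theorem 5.2 is given in Section 6. All other proofs are in Appendix A.

### 5.1 Characterization

**Theorem 5.1** *The reaction map of a linear follower $F$ is regular on $\mathbb R^m\times X_F$, of an order polynomial in the size of $F$. A description of $\Psi_F(p,x)$ can be computed in polynomial time from $F$ and a rational point $(p,x)\in\mathbb R^m\times X_F$.*

The main result is the converse.

**Theorem 5.2** *There is a polynomial $\kappa(m,n,L)$ with the following property. Let $\Psi$ be regular of order $L$ on $P\times X$, where $X\subseteq[-1,1]^n$. Let the circuit $\Gamma$ describe $\Psi$ at precision $\kappa(m,n,L)$. Then a linear follower $F$ with*

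$$\Psi_F(p,x)=\Psi(p,x)\qquad\text{for every real }(p,x)\in P\times X$$

*can be constructed deterministically, in time polynomial in $m$, $n$, $L$ and the size of $\Gamma$.*

**Corollary 5.1** *Consider a family of rules on domains $P\times X$ of polynomial order, with $X\subseteq[-1,1]^n$. The following are equivalent:*

*(i) The rules agree on their domains with the reaction maps of linear followers of polynomial size.*

*(ii) The rules are regular of polynomial order, and descriptions of their values are efficiently computable.*

The set $P$ may be unbounded. The next three subsections concern pure price control, with $P=\mathbb R^m$ and $n=0$.

### 5.2 Alternative optimal solutions

Let $d=1$, and regard $y$ as the follower's contribution to the leader's objective. The endpoints of the interval $\Psi_F(p)$ are then the leader's *pessimistic* and *optimistic* payoffs.

**Corollary 5.2** *A family of pairs of functions $f_-\le f_+$ from $\mathbb R^m$ to $\mathbb Q$ gives the pessimistic and optimistic payoffs of price-controlled linear followers of polynomial size if and only if*

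*(i) both functions are constant on the cells of some polynomial order,*

*(ii) $f_-$ is lower semicontinuous and $f_+$ is upper semicontinuous, and*

*(iii) both functions are efficiently computable.*

### 5.3 Followers who run an algorithm

A **comparison algorithm** is an ordinary algorithm with additional real registers. These initially hold $p_1,\dots,p_m$ and $1$, and can only be copied, added, subtracted and tested for sign. The algorithm returns an integer vector $g(p)$ in binary.

Along any run, each register holds an affine function of the input. Call $p$ **tie-free** if no nonconstant function tested during its run vanishes at $p$. For an algorithm with bounded running time, this excludes only points on finitely many hyperplanes.

**Corollary 5.3** *For every polynomial-time comparison algorithm, one can construct in polynomial time a price-controlled linear follower such that, at each tie-free $p\in\mathbb R^m$, every optimal solution has output $g(p)$.*

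The algorithm need not optimize anything. It may build a tour by the nearest neighbor rule, or compute a stable marriage from real preference scores. In each case its answer is a linear image of the solution of one small linear program, whose feasible region is fixed and whose costs are affine in the data.

### 5.4 Followers with discrete decisions

Suppose the follower maximizes $p\cdot y$ over a nonempty set $Y\subseteq\{0,1\}^m$. Let $O(p)$ be the set of maximizers. Let $e_1,\dots,e_t$ be integer vectors of polynomial total size, representing the criteria of interest to the leader. Define

$$
\Psi_Y(p)=\Big\{y\in[0,1]^m\cap\operatorname{aff}O(p):\ \min_{v\in O(p)}e_i\cdot v\le e_i\cdot y\le\max_{v\in O(p)}e_i\cdot v\ \text{ for all }i\Big\}.
$$

**Corollary 5.4** *For a family of such problems the following are equivalent:*

*(i) A member of $O(p)$ is efficiently computable.*

*(ii) There is a polytope $Z$ in variables $(z^0,y,\eta)$, given by inequalities of polynomial bit size, with the following property. For every $p\in\mathbb R^m$, the maximizers of $p\cdot z^0$ over $Z$ project onto exactly $\Psi_Y(p)$ in the variables $y$.*

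Whenever the discrete optimum is unique, every optimal solution of the linear program displays it. At all prices, each criterion has the same best and worst value for the two followers.

The same holds for toll revenue. If $p=e_1-\tau$ for a vector of tolls $\tau$, the revenue is $\tau\cdot y=e_1\cdot y-p\cdot y$, and $p\cdot y$ is constant on $\operatorname{aff}O(p)$. A matching follower can thus be replaced by a small linear follower without changing the optimistic or the pessimistic revenue at any tolls.

For perfect matchings, the theorem of Rothvoss rules out two improvements. One cannot replace $\Psi_Y(p)$ by the convex hull of $O(p)$, as the case $p=0$ shows. Nor can one require $y=z^0$. In either case $Z$ would project onto the perfect matching polytope.

### 5.5 The sources of lower bounds

A rule needs a large follower if a single one of its values needs a large description. For regular rules with easy membership, any other superpolynomial lower bound would separate complexity classes.

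**Corollary 5.5** *Consider a family of rules, regular of polynomial order, with $X\subseteq[-1,1]^n$. Suppose that membership $y\in\Psi(p,x)$ is efficiently computable for rational $(p,x,y)$. Suppose also that each value at a point of precision $\kappa$ has some description of size polynomial in $k$ and $\kappa$. If the family has no linear followers of polynomial size, then $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.*

## 6 An algorithmic approach to the construction of the follower

The follower will locate the leader's real decision by means of short rational points, and will apply $\Gamma$ to their codes.

Write $h^+=\max\{h,0\}$ and $h^-=\max\{-h,0\}$. A **max-circuit** with input $x$ is a sequence of gates

$$h_i=\ell_i(x)+\sum_{l<i}W_{il}\,h_l^+ ,$$

where each $\ell_i$ is affine and all coefficients are rational. A gate is **terminal** if no later gate uses it. Outputs are terminal gates.

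A straight-line program of rational affine operations, maxima and minima can be put in this form in polynomial time, using $\max\{a,b\}=b+(a-b)^+$. The resulting coefficients have polynomial bit size, since each is a sum over paths of products of the program's constants.

A max-circuit is continuous, so it cannot output a nonconstant binary code. It can output a code multiplied by a weight which vanishes wherever the code changes. The first lemma provides weighted codes that are correct whenever the weight is positive.

**Lemma 6.1** *There is a polynomial $\kappa_0(n,L)$ with the following property. For $\kappa\ge\kappa_0(n,L)$ one can construct, in time polynomial in $n$, $L$ and $\kappa$, a max-circuit with scalar outputs $\delta_i$ and vector outputs $\xi_i$ such that, for every $x\in\mathbb R^n$:*

*(a) For each $i$, either $\delta_i=0$ and $\xi_i=0$, or $\delta_i>0$ and $\xi_i=\delta_i[x_i]$ for a point $x_i\preceq x$ of precision $\kappa$.*

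*(b) For some $i$ with $\delta_i>0$, the point $x_i$ lies in the cell of $x$.*

*(c) If $x\in[-1,1]^n$, there are weights $0\le\lambda_i\le\delta_i$ with $\sum_i\lambda_i=1$ and $x=\sum_{i:\lambda_i>0}\lambda_ix_i$.*

The second lemma shows that prices can make a follower report the signs of the gates, and resources can make it report their values. For a max-circuit, define in decreasing order of $i$

$$M_i=1+2\sum_{l>i}|W_{li}|M_l,\qquad U_i(\pi)=M_i+\sum_{l>i}W_{li}\pi_l ,$$

and let $K=\{\pi:0\le\pi_i\le U_i(\pi)\text{ for all }i\}$.

**Lemma 6.2** *For every real input $x$ the following hold:*

*(a) The set $K$ is a nonempty polytope. Let $\pi$ maximize $\sum_i\ell_i(x)\pi_i$ over $K$. At each terminal gate, $\pi_i=1$ if $h_i>0$, and $\pi_i=0$ if $h_i<0$. Some maximizer has $\pi_i=0$ at all gates with $h_i=0$.*

*(b) The unique minimizer of $\sum_iM_i\sigma_i$, subject to $\sigma_i\ge0$ and $\sigma_i\ge\ell_i(x)+\sum_{l<i}W_{il}\sigma_l$ for all $i$, is $\sigma_i=h_i^+$.*

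The third lemma is standard.

**Lemma 6.3** *Let a Boolean circuit map each input $\beta$ to a system of integer linear inequalities in a vector $s$, and let $R$ be a positive integer. One can construct in polynomial time a linear system $T$ in $\beta$, $s$ and auxiliary variables, with explicit bounds on every variable, having the following property. For binary $\beta$, the pair $(\beta,s)$ extends to a solution of $T$ if and only if $\|s\|_\infty\le R$ and $s$ satisfies the system computed from $\beta$.*

For $\lambda\ge0$, let $\lambda T$ denote the system $T$ with its right-hand sides multiplied by $\lambda$. It is jointly linear in $\lambda$ and the other variables. For $\lambda=0$ its only solution is zero.

### 6.1 An algorithm to construct the follower

Let $\kappa=\kappa_0(m,L)+\kappa_0(n,L)$, and let $\Psi$ and $\Gamma$ be as in Theorem 5.2.

**Step 1.** Apply Lemma 6.1 to the prices. Denote the outputs by $(\delta_i,\xi_i)$ and the encoded points by $p_i$. For each $i$, append terminal gates for $\delta_i$ and for the coordinates of $2\xi_i-\delta_i\mathbf 1$. Give the follower variables $\pi\in K$ for this circuit. Let $\beta_i$ be the subvector of $\pi$ belonging to the gates appended for $i$.

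**Step 2.** Apply Lemma 6.1 to the resources. Denote the outputs by $(\delta'_j,\xi'_j)$ and the encoded points by $x_j$. Give the follower the variables $\sigma$ and the constraints of Lemma 6.2(b) for this circuit, whose weights we call $M'_l$. Add upper bounds on $\sigma$, of polynomial bit size, that exceed all gate values for $x\in[-1,1]^n$. Below, $\delta'_j$ and $\xi'_j$ stand for the affine expressions in $(x,\sigma)$ obtained by substituting $\sigma_l$ for $h_l^+$.

**Step 3.** By Cramer's rule, choose an integer $R\ge1$ of polynomial bit size that bounds all solutions of every description in the output format of $\Gamma$.

Form a Boolean circuit with inputs $\beta=(\varphi,[p'])$ and $\beta'=[x']$, where $\varphi$ is one bit. It writes a system in $(\tilde x,\tilde y,\eta)$. The system always contains the equations $\tilde x=x'$, with denominators cleared. If $\varphi=1$, it also contains the system $\Gamma([p'],[x'])$ in $(\tilde y,\eta)$. If $\varphi=0$, those rows are zero. Let $T$ be the result of applying Lemma 6.3 to this circuit.

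**Step 4.** Introduce the output vector $y$. For each pair $(i,j)$, introduce a scalar $\lambda_{ij}$ and a solution of $\lambda_{ij}T$. Call its $\beta$, $\beta'$, $\tilde x$ and $\tilde y$ parts $\beta_{ij}$, $\beta'_{ij}$, $x_{ij}$ and $y_{ij}$. Impose

$$0\le\lambda_{ij}\le\delta'_j,\tag{1}$$

$$0\le\beta_{ij}\le\beta_i,\qquad 0\le\lambda_{ij}\mathbf 1-\beta_{ij}\le\mathbf 1-\beta_i,\tag{2}$$

$$0\le\beta'_{ij}\le\xi'_j,\qquad 0\le\lambda_{ij}\mathbf 1-\beta'_{ij}\le\delta'_j\mathbf 1-\xi'_j,\tag{3}$$

and, for every $i$,

$$\sum_j\lambda_{ij}=1,\qquad\sum_jx_{ij}=x,\qquad\sum_jy_{ij}=y.\tag{4}$$

**Step 5.** Let the follower maximize

$$\sum_l\ell_l(p)\pi_l-\sum_lM'_l\sigma_l ,$$

where the $\ell_l$ belong to the circuit of Step 1.

### 6.2 Validation

**Proof of Theorem 5.2:** Every step takes polynomial time. The prices occur only in the objective and the resources only in the right-hand side, both affinely. All variables are bounded.

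Fix $(p,x)\in P\times X$. Since $P$ and $X$ are domains, they contain all the encoded points $p_i$ and $x_j$.

Call a feasible solution **faithful** if $\pi$ and $\sigma$ are optimal for their separate problems in Lemma 6.2. No feasible solution has an objective value above that obtained from these two separate optima, and equality holds exactly for the faithful solutions. It therefore suffices to show that the outputs of faithful solutions form the set $\Psi(p,x)$. As this set is nonempty, the faithful solutions are then precisely the optimal ones.

In a faithful solution, $\delta'_j$ and $\xi'_j$ take their true values, by Lemma 6.2(b). If $\delta_i>0$, the coordinates of $2\xi_i-\delta_i\mathbf 1$ are $\pm\delta_i$ according to the bits of $[p_i]$. Hence $\beta_i=(1,[p_i])$, by Lemma 6.2(a). If $\delta_i=0$, all the gates appended for $i$ vanish.

By Lemma 6.1(b), choose $i^*$ with $\delta_{i^*}>0$ and $p_{i^*}$ in the cell of $p$. Applying (R1) in both directions gives $\Psi(p_{i^*},x)=\Psi(p,x)$.

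*Every faithful output lies in $\Psi(p,x)$.* Put $i=i^*$. If $\lambda_{ij}=0$, then $x_{ij}=0$ and $y_{ij}=0$. If $\lambda_{ij}>0$, then $\delta'_j>0$ by (1), and constraints (2) and (3) force

$$\beta_{ij}=\lambda_{ij}(1,[p_i]),\qquad\beta'_{ij}=\lambda_{ij}[x_j].$$

Division by $\lambda_{ij}$ gives a solution of $T$ with binary inputs. Thus $x_{ij}=\lambda_{ij}x_j$ and $y_{ij}\in\lambda_{ij}\Psi(p_i,x_j)$. Sum over the $j$ with $\lambda_{ij}>0$. By (4) we have $x=\sum_j\lambda_{ij}x_j$, and by (R2),

$$y\in\sum_j\lambda_{ij}\Psi(p_i,x_j)=\Psi(p_i,x)=\Psi(p,x).$$

*Every $y\in\Psi(p,x)$ is a faithful output.* Take the optimal $\sigma$. Take an optimal $\pi$ with $\beta_i=0$ whenever $\delta_i=0$. Let $\lambda_j$ be the weights of Lemma 6.1(c) for $x$, and set $\lambda_{ij}=\lambda_j$ for all $i$. Sums below run over the $j$ with $\lambda_j>0$.

If $\delta_i>0$, then (R1) and (R2) give

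$$y\in\Psi(p,x)\subseteq\Psi(p_i,x)=\sum_j\lambda_j\Psi(p_i,x_j).$$

So $y=\sum_j\lambda_j\hat y_{ij}$ for some $\hat y_{ij}\in\Psi(p_i,x_j)$. The case $i=i^*$ shows that $\|y\|_\infty\le R$. If $\delta_i=0$, put $\hat y_{ij}=y$.

In both cases $(\beta_i,[x_j],x_j,\hat y_{ij})$ extends to a solution of $T$. Multiply this solution by $\lambda_j$, and use the zero solution when $\lambda_j=0$. Since $\lambda_j\le\min\{1,\delta'_j\}$, constraints (1)–(4) hold. ■

## 7 Conclusions

For bounded rational followers, with resources in a box, the rules that admit a linear model of polynomial bit size have been characterized. They are the rules that are regular of polynomial order and whose values can be described efficiently. Under price control, this covers polynomial-time comparison algorithms at tie-free inputs. It also covers the optimistic and pessimistic payoffs of every tractable 0–1 follower at all prices. The assumption that a subordinate solves a small linear program therefore says little about its unpriced outputs.

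The construction is not a practical modeling recipe. It uses many auxiliary variables and coefficients of exponential magnitude, and it relies on exact optimization by the follower. We have not treated followers with arbitrary real data measured by their number of constraints, leaders who alter the constraint matrix, or hierarchies of more than two levels.

## A Proofs of major results

### A.1 The necessary conditions

**Proof of Theorem 5.1:** Let $Z(x)=\{z:Az\le b+Bx\}$. A *basis* is a set $I$ of rows for which $A_I$ is square and nonsingular. Put $z_I(x)=A_I^{-1}(b+Bx)_I$.

Each edge of $Z(x)$ is parallel to the one-dimensional kernel of some set of rows of $A$. By Cramer's rule, each such kernel has an integer generator $g$ of polynomial size. Hence there is a polynomial $L$ such that the following are positive multiples of tests of order $L$:

- the functions $p\mapsto\pm(c+Cp)\cdot g$, for all these generators;
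- the coordinates of $x\mapsto b+Bx-Az_I(x)$, for all bases $I$.

A vertex of $Z(x)$ is optimal exactly when no edge leaving it improves the objective. This says that certain tests are nonpositive at $p$. They remain nonpositive at every $p'\preceq p$. The optimal set is the convex hull of the optimal vertices, so (R1) follows.

Now fix $p$, $x\in X_F$ and $e\in\mathbb R^d$. There are finitely many bases. Hence one basis $I$ is primal and dual feasible at $x$ for the objective $(c+Cp)\cdot z+\epsilon\,e\cdot Ez$ along a sequence $\epsilon\downarrow0$.

Let $x'\preceq x$. The basis remains primal feasible at $x'$, which shows that $X_F$ is a domain. Dual feasibility does not depend on $x$, so $z_I(x')$ is optimal for each of these objectives. Letting $\epsilon$ tend to zero shows that $z_I(x')$ is optimal in $(F)$. Fixing one $\epsilon$ then shows that it maximizes $e\cdot Ez$ among the optimal solutions. Therefore

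$$\max\{e\cdot y:y\in\Psi_F(p,x')\}=e\cdot Ez_I(x'),$$

which is affine on $\{x':x'\preceq x\}$. Support functions determine polytopes and respect Minkowski combinations, so (R2) follows.

Finally, for rational $(p,x)$ compute the optimal value $v$ by linear programming. The system $Az\le b+Bx$, $(c+Cp)\cdot z\ge v$, $y=Ez$, with denominators cleared, is a description. ■

### A.2 The three lemmas

**Proof of Lemma 6.1:** All norms are maximum norms. Put

$$N=n+1,\quad w=(x,1),\quad H=2^L,\quad\epsilon=\frac1{4NH},\quad Q=2^{N^2}(2/\epsilon)^N .$$

Let $G=2^g$ be the least power of two with $G\ge2Q/\epsilon$.

We use the following result of Lenstra, Lenstra and Lovász [14]. Given $\alpha\in\mathbb Q^N$ and a rational $0<\epsilon'<1$, a deterministic polynomial-time algorithm finds an integer $q$ and a vector $a\in\mathbb Z^N$ with

$$\|q\alpha-a\|\le\epsilon',\qquad1\le q\le2^{N(N+1)/4}(\epsilon')^{-N}.$$

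We take $\epsilon'=\epsilon/2$, so that $q\le Q$.

*(i) The exact run.* This is the decomposition of Frank and Tardos [8], with a shifted rounding inserted at each stage. Fix an offset $0<\theta\le\frac15$, and let $r^1=w$. As long as $r^j\ne0$, put $u_j=\|r^j\|$ and

$$\alpha_l=\frac1G\Big\lfloor\frac{Gr^j_l}{u_j}+\theta\Big\rfloor\qquad(l=1,\dots,N).$$

Compute $(q_j,a^j)$ from $\alpha$, and set $r^{j+1}=q_jr^j-u_ja^j$.

Since $\|\alpha-r^j/u_j\|<1/G$, we have $\|q_jr^j/u_j-a^j\|\le\epsilon<1$. Consequently:

- $\|r^{j+1}\|\le\epsilon u_j$;
- $\|a^j\|\le q_j$;
- $a^j_l=q_jr^j_l/u_j$ whenever $r^j_l\in\{0,\pm u_j\}$.

By the last fact, the support of $r^j$ shrinks strictly. The run therefore ends after $J\le N$ stages. Define

$$Q_j=q_1\cdots q_j,\qquad\gamma_j=\epsilon^{1-j}u_j,\qquad v^j=\sum_{i\le j}\epsilon^{i-1}\frac{a^i}{Q_i},$$

and put $\gamma_{J+1}=0$. Then $\gamma_1\ge\dots\ge\gamma_J>0$. Unwinding the recursion gives

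$$w=\sum_{j=1}^J\gamma_j\epsilon^{j-1}\frac{a^j}{Q_j}=\sum_{j=1}^J(\gamma_j-\gamma_{j+1})v^j.\tag{5}$$

Let $f\in\mathbb Z^N$ with $\|f\|\le H$. If $f$ is orthogonal to every $a^j$, it is orthogonal to $w$ and to every $v^j$. Otherwise let $i$ be the first index with $f\cdot a^i\neq0$. Then

$$\frac{|f\cdot a^i|}{Q_i}\ge\frac1{Q_i},\qquad\frac{|f\cdot a^j|}{Q_j}\le\frac{NHq_j}{Q_j}\le\frac{NH}{Q_i}\quad(j>i).$$

Now $NH(\epsilon+\epsilon^2+\cdots)<1$, and the $\gamma_j$ do not increase. Hence $f\cdot w$ has the sign of $f\cdot a^i$, and so does $f\cdot v^j$ for every $j\ge i$. For $j<i$ we have $f\cdot v^j=0$.

In particular, the last coordinate of $v^j$ is nonnegative, and it is positive for $j=J$. Whenever it is positive, define $x^j$ by $v^j=v^j_N\,(x^j,1)$. We have shown that $x^j\preceq x$, and that $x^J$ lies in the cell of $x$.

The vector $\epsilon^{-N}Q_Jv^j$ is integral and has norm at most $N\epsilon^{-N}Q^N$. This bounds the precision of $x^j$ by a polynomial $\kappa_0(n,L)$.

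If $\|x\|\le1$, then $u_1=w_N=1$. Thus $a^1_N=q_1$, and $a^j_N=0$ for $j>1$. In this case $v^j=(x^j,1)$ for every $j$, and (5) expresses $x$ as a convex combination of the $x^j$, with weights at most $\gamma_j$.

*(ii) A good offset.* Call $\theta$ **good** if, throughout its run, every number $Gr^j_l/u_j+\theta$ is at distance at least $\theta/2$ from the integers. Put

$$D=2G(2Q)^N,\qquad\Delta=N\cdot N!\,D^N,\qquad\theta_\nu=(5\Delta^2)^{-\nu}\quad(\nu=1,\dots,N^2+1).$$

We claim that, for every $w$, at least one $\theta_\nu$ is good.

Consider the integer vectors of norm at most $D$. Choose $f_1,\dots,f_N$ among them in turn, with $f_i$ minimizing $|f\cdot w|$ outside the span of its predecessors. The numbers $s_i=|f_i\cdot w|$ do not decrease.

Given a nonzero integer $f$ with $\|f\|\le D$, let $i$ be least such that $f$ is in the span of $f_1,\dots,f_i$. By Cramer's rule its coefficients are at most $N!D^N$ in absolute value. Together with the choice of $f_i$, this gives

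$$s_i\le|f\cdot w|\le\Delta s_i.\tag{6}$$

In any run, induction on $j$ shows that $r^j_l$ and $u_j$ have the form $f\cdot w$, with $f$ integral and $\|f\|\le(2Q)^{j-1}$. Suppose $\theta$ is not good. Then for some $j$, $l$ and some integer $\mu$,

$$\frac\theta2<\frac{\mu u_j-Gr^j_l}{u_j}<\frac{3\theta}2 .$$

Here $|\mu|\le G$. The numerator and denominator are thus positive numbers of the form $f\cdot w$ with $\|f\|\le D$. By (6), $\theta$ lies in one of the at most $N^2$ intervals

$$\Big[\frac{s_i}{2\Delta s_{i'}},\ \frac{2\Delta s_i}{s_{i'}}\Big]\qquad(s_i,s_{i'}>0).$$

These intervals depend on $w$ but not on $\theta$. The endpoints of each have ratio $4\Delta^2$, so each contains at most one $\theta_\nu$. This proves the claim.

*(iii) The circuit.* For each $\theta=\theta_\nu$ we build $N$ stages, with $\Lambda=4/\theta$.

Represent a bit *at scale $u$* by one of the numbers $0$ and $u$. Negation is $b\mapsto u-b$, and conjunction is the minimum. Any Boolean circuit can therefore be evaluated at any scale by affine operations and minima.

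Stage $j$ receives a vector $r$, which is $w$ for $j=1$. It computes $u=\|r\|$ and the numbers

$$t_l=Gr_l+(G+\theta)u\in[0,4Gu].$$

It then performs four operations.

1. *Margin.* Starting from $t=t_l$, replace $t$ by $\min\{t,2^su-t\}$ for $s=g+2,\dots,0$. Each replacement preserves the distance to $u\mathbb Z$, and the final value lies in $[0,u/2]$. The final value is therefore that distance. Let $\rho$ be its minimum over $l$.

2. *Digits.* Starting again from $t=t_l$, for $s=g+1,\dots,0$ compute
$$b_s=\min\{u,\ \Lambda(t-2^su)^+\}$$
and replace $t$ by $t-2^sb_s$. Suppose that $u>0$ and $\rho>u/\Lambda$. Then $b_s=u$ if $t>2^su$, and $b_s=0$ otherwise, and the distance from $t$ to $u\mathbb Z$ is unchanged. So the $b_s$ are the digits, at scale $u$, of $\lfloor t_l/u\rfloor=G\alpha_l+G$.

3. *Residual.* Evaluate at scale $u$ a Boolean circuit for the approximation algorithm, producing the digits of $q$ and of each $a_l+Q$. Then $ua_l$ is a linear combination of these scaled digits and $u$. If $b'_s$ are the scaled digits of $q$, then, because $|r_l|\le u$,
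$$qr_l=\sum_s2^s\max\{-b'_s,\min\{r_l,b'_s\}\}.$$
Pass the resulting expression for $qr-ua$ to the next stage.

4. *Weight.* With $\omega_0=\|w\|$, compute
$$\omega_j=\min\{\omega_{j-1},\ \epsilon^{1-j}u,\ \epsilon^{1-j}(\Lambda\rho-u)^+\}.$$

Always $\omega_j\ge0$. If $\omega_j>0$, then $u>0$ and $\rho>u/\Lambda$ at each of the stages $1,\dots,j$. By induction, these stages agree with the exact run.

In that case a bit $b$ of stage $i\le j$ is converted to scale $\omega_j$ by $b\mapsto\min\{\omega_j,\epsilon^{1-i}b\}$, because $\omega_j\le\epsilon^{1-i}u_i$. From the converted digits of $(q_i,a^i)$, $i\le j$, evaluate one more Boolean circuit at scale $\omega_j$. It returns $(1,[x^j])$ if $v^j_N>0$, and the zero vector otherwise.

Truncate each result to the interval $[0,\omega_j]$, and call the vector obtained $(\delta_{\nu j},\xi_{\nu j})$. The truncation changes nothing when $\omega_j>0$. When $\omega_j=0$ it gives zero, whatever the earlier stages have computed. This proves (a), with the pairs $(\nu,j)$ as indices.

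Now let $\theta_\nu$ be good. By induction, each stage $j\le J$ agrees with the exact run and has $\rho\ge\theta u/2=2u/\Lambda$. Hence $\omega_j=\gamma_j>0$ for all $j\le J$. Statements (b) and (c) follow from part (i).

There are $N(N^2+1)$ stages in all. Each has polynomially many operations, with constants of polynomial bit size. The Boolean circuits come from polynomial-time algorithms on inputs of fixed length, and so can be constructed in polynomial time. ■

**Proof of Lemma 6.2:** (a) If $0\le\pi_l\le2M_l$ for all $l>i$, then $1\le U_i(\pi)\le2M_i-1$. By backward induction, $K$ is bounded. Moreover, its points are obtained by choosing the $\pi_i$ in decreasing order of $i$, each anywhere in the nonempty interval $[0,U_i(\pi)]$.

Substituting $\ell_i(x)=h_i-\sum_{l<i}W_{il}h_l^+$ gives the identity

$$\sum_i\ell_i(x)\pi_i=\sum_iM_ih_i^+-\sum_i\pi_ih_i^--\sum_i\big(U_i(\pi)-\pi_i\big)h_i^+ .$$

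The last two sums are nonnegative on $K$. Both vanish if we choose $\pi_i=U_i(\pi)$ when $h_i>0$, and $\pi_i=0$ otherwise. This choice is therefore optimal, and both sums vanish at every maximizer. At a terminal gate $U_i=1$, which gives the assertion.

(b) The point $\sigma=h^+$ is feasible. For any feasible $\sigma$, put $e_i=\sigma_i-h_i^+$. Then

$$\sigma_i\ge\Big(h_i+\sum_{l<i}W_{il}e_l\Big)^+\ge h_i^+-\sum_{l<i}|W_{il}||e_l| ,$$

so $e_i^-\le\sum_{l<i}|W_{il}||e_l|$. Since $e_i=|e_i|-2e_i^-$,

$$\sum_iM_ie_i\ge\sum_l|e_l|\Big(M_l-2\sum_{i>l}|W_{il}|M_i\Big)=\sum_l|e_l| .$$

This is positive unless $e=0$. ■

**Proof of Lemma 6.3:** Give every wire a variable in $[0,1]$. For a negation, impose $\omega=1-\omega'$. For a conjunction, impose $\omega\le\omega'$, $\omega\le\omega''$ and $\omega\ge\omega'+\omega''-1$. A binary input then forces the correct value on every wire.

Write each output coefficient as a difference of two nonnegative binary numbers, so that it is a fixed linear combination of wires. For each such wire $\omega$ and each coordinate $s_l\in[-R,R]$, introduce a variable $s'\in[-R,R]$ with

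$$|s'|\le R\omega,\qquad|s_l-s'|\le R(1-\omega).$$

For binary $\omega$, these constraints say exactly that $s'=\omega s_l$. The computed system is linear in the wires and these products. ■

### A.3 The corollaries

**Proof of Corollary 5.1:** Regularity is preserved when the order is increased, and when the rule is restricted to smaller domains of that order. Thus (i) implies (ii) by Theorem 5.1, with the follower built into the circuit. The converse is Theorem 5.2. ■

**Proof of Corollary 5.2:** If $p'\preceq p$, then $p'$ is a limit of points in the cell of $p$. Conversely, every $p'$ has a neighborhood in which all points $p$ satisfy $p'\preceq p$. Hence a function $f$ that is constant on cells is upper semicontinuous exactly when $p'\preceq p$ implies $f(p')\ge f(p)$. The same holds for lower semicontinuity with the inequality reversed.

Conditions (i) and (ii) are therefore equivalent to (R1) for the rule $\Psi(p)=[f_-(p),f_+(p)]$. Condition (R2) is automatic when $n=0$. A description of an interval and its endpoints are computable from one another by linear programming. Apply Corollary 5.1. ■

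**Proof of Corollary 5.3:** Let $L$ bound the running time. Every function tested by the algorithm is a test of order $L$, and $g(p)\in[-2^L,2^L]^d$. Let $\Psi(p)=\{g(p)\}$ if $p$ is tie-free, and let $\Psi(p)=[-2^L,2^L]^d$ otherwise.

Suppose $p'\preceq p$. If $p'$ is not tie-free, then $\Psi(p)\subseteq\Psi(p')$ trivially. If $p'$ is tie-free, each function tested in its run is constant or is nonzero at $p'$, and so has the same sign at $p$. The two runs then coincide, $p$ is tie-free, and $\Psi(p)=\Psi(p')$. Thus (R1) holds.

For rational $p$, one computes $\Psi(p)$ in polynomial time by simulating the algorithm and recording the affine function in each register. Apply Theorem 5.2. ■

**Proof of Corollary 5.4:** Assume (i). The difference of two members of $Y$ has entries in $\{0,\pm1\}$. Hence, for order $0$, the relation $p'\preceq p$ implies $O(p)\subseteq O(p')$ and so $\Psi_Y(p)\subseteq\Psi_Y(p')$. The rule $\Psi_Y$ is therefore regular.

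Given a rational $p$, scale it to be integral. An integer vector $e$ is maximized over $O(p)$ by maximizing $(\|e\|_1+1)p+e$ over $Y$. This gives the bounds on each $e_i\cdot y$.

To find $\operatorname{aff}O(p)$, maintain a list of affinely independent members of $O(p)$. Compute integer equations for their affine hull, and maximize and minimize each left-hand side over $O(p)$. Either all the equations hold on $O(p)$, or a new independent point is found. There are at most $m+1$ rounds. Since all the points are binary, the equations have polynomial size.

Theorem 5.2 now gives a follower with objective $(c+Cp)\cdot z$ over a fixed polytope $Z'$. Let $Z$ be the face of $Z'$ on which $c\cdot z$ is largest. For fixed $p$ and all sufficiently small $\epsilon>0$, the maximizers of $(c+\epsilon Cp)\cdot z$ over $Z'$ are the maximizers of $(Cp)\cdot z$ over $Z$. Their outputs form $\Psi_Y(\epsilon p)=\Psi_Y(p)$. Adjoining the variables $z^0=C^{\mathsf T}z$ and $y=Ez$ proves (ii).

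Conversely, assume (ii), and let $p$ be integral. The vector $2^mp+(1,2,\dots,2^{m-1})$ has a unique maximizer over $Y$, and this maximizer lies in $O(p)$. Solving the linear program for that vector returns it. ■

**Proof of Corollary 5.5:** Suppose $\mathrm{NP}\subseteq\mathrm{P/poly}$. Then every level of the polynomial hierarchy has circuits of polynomial size.

Let $s$ bound the size of the assumed descriptions at precision $\kappa$. A polytope with a description of size at most $s$ has vertices of precision polynomial in $s$. Two such polytopes are therefore equal if they contain the same points of that precision.

Thus a system of size at most $s$ describes $\Psi(p,x)$ exactly when its solution set is nonempty and bounded and its projection agrees with $\Psi(p,x)$ on those points. With the membership circuit included in the input, this is a coNP condition. A description can then be found bit by bit with a $\Sigma_2^p$ oracle, and is consequently efficiently computable. Corollary 5.1 gives followers of polynomial size. ■

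## References

[1] Amenta, N. and G.M. Ziegler, "Deformed Products and Maximal Shadows of Polytopes," *Contemporary Mathematics*, Vol. 223, 1999, pp. 57–90.

[2] Avis, D., D. Bremner, H.R. Tiwary and O. Watanabe, "Polynomial Size Linear Programs for Problems in P," *Discrete Applied Mathematics*, Vol. 265, 2019, pp. 22–39.

[3] Balas, E., "Disjunctive Programming: Properties of the Convex Hull of Feasible Points," *Discrete Applied Mathematics*, Vol. 89, 1998, pp. 3–44.

[4] Basu, A., C.T. Ryan and S. Sankaranarayanan, "Mixed-Integer Bilevel Representability," *Mathematical Programming*, Vol. 185, 2021, pp. 163–197.

[5] Bialas, W.F. and M.H. Karwan, *Mathematical Methods for Multilevel Planning*, Research Report No. 79-2, Department of Industrial Engineering, State University of New York at Buffalo, 1979.

[6] Black, A.E., C. Hertrich, S. Kober and G. Loho, "Two Linear Programs are Better than One," arXiv:2610.15909, 2026.

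[7] Daskalakis, C., P.W. Goldberg and C.H. Papadimitriou, "The Complexity of Computing a Nash Equilibrium," *SIAM Journal on Computing*, Vol. 39, 2009, pp. 195–259.

[8] Frank, A. and É. Tardos, "An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization," *Combinatorica*, Vol. 7, 1987, pp. 49–65.

[9] Gal, T. and J. Nedoma, "Multiparametric Linear Programming," *Management Science*, Vol. 18, 1972, pp. 406–422.

[10] Glover, F., "Improved Linear Integer Programming Formulations of Nonlinear Integer Problems," *Management Science*, Vol. 22, 1975, pp. 455–460.

[11] Hempel, A.B., P.J. Goulart and J. Lygeros, "Inverse Parametric Optimization with an Application to Hybrid System Control," *IEEE Transactions on Automatic Control*, Vol. 60, 2015, pp. 1064–1069.

[12] Hertrich, C. and G. Loho, "Neural Networks and (Virtual) Extended Formulations," arXiv:2411.03006, 2024.

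[13] Hertrich, C. and L. Sering, "ReLU Neural Networks of Polynomial Size for Exact Maximum Flow Computation," *Mathematical Programming*, 2024, doi:10.1007/s10107-024-02096-x.

[14] Lenstra, A.K., H.W. Lenstra, Jr. and L. Lovász, "Factoring Polynomials with Rational Coefficients," *Mathematische Annalen*, Vol. 261, 1982, pp. 515–534.

[15] Rothvoss, T., "The Matching Polytope has Exponential Extension Complexity," *Journal of the ACM*, Vol. 64, No. 6, 2017.

[16] Sugishita, N. and M. Carvalho, "Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable," arXiv:2510.21126.

[17] Valiant, L.G., "Reducibility by Algebraic Projections," *L'Enseignement Mathématique*, Vol. 28, 1982, pp. 253–268.

[18] "Virtual Extended Formulations from Efficient Optimization," preprint, arXiv:2612.21167, 2026.

[19] Walkup, D.W. and R.J.-B. Wets, "Lifting Projections of Convex Polyhedra," *Pacific Journal of Mathematics*, Vol. 28, 1969, pp. 465–475.

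[20] Yannakakis, M., "Expressing Combinatorial Optimization Problems by Linear Programs," *Journal of Computer and System Sciences*, Vol. 43, 1991, pp. 441–466.
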